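# Optimal sample size for variable selection and interaction detection via sliced inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact selection of the $s$ predictors, out of $p$, that affect a sliced response through means, variances or interactions is studied in the framework of Jiang and Liu. Signal strength is measured by $\delta$, the smallest loss of population log-likelihood ratio per omitted predictor. When the predictors are normal within slices, the minimax sample size is shown to be of order $s+(\log p+\sqrt{s\log p})/\delta$. The procedure that attains it requires no eigenvalue or stepwise detectability condition, and no knowledge of $s$ or $\delta$. A second procedure replaces normality by a tail condition. It shows that the minimax sample size for general index models, with an arbitrary link and normal predictors of arbitrary covariance, is of order $(\log p+\sqrt{s\log p})/\delta$. The lower bounds hold even for stepwise detectable models.

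## 1 Introduction

Many studies record far more predictors than observations, and the first task is to decide which predictors matter. For linear models this task is well served by the Lasso (Tibshirani, 1996) and by independence screening (Fan and Lv, 2008). Interactions make it harder. Suppose that $X=(X_1,\dots,X_p)^T$ is standard normal and
$$Y=X_1X_2+e, \tag{1}$$
where $e$ is independent centered normal noise. Cut the range of $Y$ into two slices at zero. Each predictor is then independent of the slice label, and only the joint distribution of $(X_1,X_2)$, which is not normal within slices, carries information.

Model (1) is an instance of the index model $Y=f(\beta_1^TX,\dots,\beta_K^TX,e)$, for which Li (1991) introduced sliced inverse regression. Jiang and Liu (2014) modeled $X$ as normal within each slice and selected predictors by stepwise likelihood ratio tests. Their main result (Theorem 6 of the preprint, Theorem 2 of the published version) gives selection consistency for signals of order $n^{-\xi}$. Besides normality within slices, it assumes that covariance eigenvalues are bounded above and below, that the relevant predictors can be detected one at a time, and that $p=o(n^\rho)$ with $2\rho+2\xi<1$. Their screening step permits larger $p$ if every relevant predictor has a marginal effect. The theorem does not cover (1) with the slicing above.

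Later work has relaxed some of these assumptions. Yu et al. (2016) gave a stepwise procedure based on trace tests. Li and Liu (2019) replaced normality by a quadratic logistic model and allowed polynomially many predictors, but kept stepwise detectability and assumed a bounded number of relevant predictors with effects of constant size. In quadratic discriminant analysis, Fan et al. (2015) screened interactions with estimated precision matrices. Cai and Zhang (2021) estimated the interaction matrix directly under eigenvalue bounds. When the $s$ relevant predictors interact densely, their error bound supports selection by thresholding for $n\delta\gtrsim s^2\log p$. Wang and Wang (2026) recovered the support of discriminant directions under an irrepresentability condition. Optimal selection rates are known for linear discriminant analysis (Kolar and Liu, 2015) and for single index models (Neykov et al., 2016). To our knowledge, they have not been determined for the model of Jiang and Liu.

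We show that the condition which governs exact selection is
$$n\delta\gtrsim\log p+\sqrt{s\log p}. \tag{2}$$
For normal slices, (2) and $n\gtrsim s$ are together necessary and sufficient, without eigenvalue or detectability assumptions. For index models with normal predictors, (2) alone is necessary and sufficient. A predictor may take part in $s$ interactions, so (2) permits selection when these interactions are too weak to be estimated.

Several ingredients have precedents. The rate in (2) is familiar from group selection in Gaussian sequence models (Butucea et al., 2023). Our signal measure adapts the degree of separation of Shen et al. (2012). Misra et al. (2020) certify a candidate support by testing its extensions, as we do. Non-asymptotic tests for the equality of two regressions were studied by Charbonnier et al. (2015), and our second moment calculation follows Verzelen and Villers (2010). The main new tools are a Laplace transform inequality for a leverage-weighted likelihood ratio statistic, valid under every alternative, and a bound on the signal lost to a random design that involves no condition number.

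Section 2 sets up the problem and Section 2.1 describes the selection rule. Normal slices are treated in Section 2.2, general distributions in Section 2.3, and lower bounds in Section 2.4. Section 3 discusses what remains open. Appendix A contains the proofs.

## 2 Variable selection under the sliced inverse model

Let $Z\in\{1,\dots,H\}$, $H\ge2$, be the slice that contains $Y$. The slice proportions satisfy $\pi_h\ge\pi_0>0$. We assume that each $\Sigma_h=\mathrm{Var}(X\mid Z=h)$ is nonsingular, and write $\Sigma=\mathrm{Var}(X)$. For $A\subset\{1,\dots,p\}$ and $j\notin A$, let
$$I(A)=\log\det\Sigma_{A}-\sum_h\pi_h\log\det\Sigma_{h,A},\qquad D_{j|A}=I(A\cup\{j\})-I(A),$$
where the subscript $A$ denotes a principal submatrix and $I(\emptyset)=0$. The quantity $D_{j|A}$ is the limit of the augmented log-likelihood ratio statistic of Jiang and Liu divided by $n$.

**Definition 1.** A set $A$ is *sufficient* if the population least squares regression of $X_{A^c}$ on $(1,X_A)$ has the same coefficients and residual covariance in all slices. The *relevant set* $S$ is the smallest sufficient set. We assume that $s=|S|\ge1$.

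For normal slices, $S$ is the set of relevant predictors of Jiang and Liu. See also Djordjilović and Chiogna (2018) for the two-sample case.

**Definition 2.** The *separation* is
$$\delta=\min_{A\ne S,\ |A|\le s}\frac{I(S)-I(A)}{|S\setminus A|}.$$
The model is *detectable at level* $\delta_0$ if, for every $A\not\supset S$, some $j\in S\setminus A$ has $D_{j|A}\ge\delta_0$.

The detectability assumption of Jiang and Liu gives this property with $\delta_0$ of order $n^{-\xi}$. Their eigenvalue assumption, which we state for comparison, is as follows.

**Condition 1.** The eigenvalues of $\Sigma,\Sigma_1,\dots,\Sigma_H$ lie in $[1/\tau,\tau]$.

Throughout, $c$ and $C$ are positive constants that may change between occurrences. They depend only on $\pi_0$ and, where a numbered condition is assumed, on its constant.

**Proposition 1.**

(a) The smallest sufficient set exists. The function $I$ is nondecreasing, and $I(A)=I(S)$ for $A\supset S$.

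(b) Detectability at level $\delta_0$ implies $\delta\ge\delta_0$.

(c) Under Condition 1, $\;c\min_{j\in S}D_{j|S\setminus\{j\}}\le\delta\le\min_{j\in S}D_{j|S\setminus\{j\}}$.

Thus either assumption alone gives a lower bound on $\delta$. Under Condition 1 it is enough that each relevant predictor contributes given all the others.

### 2.1 A multi-step addition rule

Fix $\varepsilon\in(0,1)$ and put $L=\log(4p/\varepsilon)$. Each of our two procedures specifies an integer $k_n$ and a family of tests. There is one test for every set $A$ and every nonempty ordered list $B=(j_1,\dots,j_m)$ of distinct indices outside $A$ with $|A|+m\le k_n$. If the test rejects, we say that $B$ *extends* $A$. A set is *closed* if no list extends it. The estimate $\hat S$ is a closed set of smallest size, with ties broken by a fixed rule.

### 2.2 Selection consistency under normal slices

In this subsection slice $h$ contains a fixed number $n_h=\pi_hn$ of observations. All observations are independent, and
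$$X\mid Z=h\sim N(\mu_h,\Sigma_h). \tag{3}$$
Let $n_{\min}=\min_hn_h$ and $k_n=\lfloor n_{\min}/4\rfloor-1$.

Given $A$ and $j\notin A$, put $d=|A|+1$ and regress $X_j$ on $(1,X_A)$. Let $R_h$ be the residual sum of squares from the fit within slice $h$, and $R$ that from the fit to all the data. Let $\lambda_h$ be the total leverage of the observations of slice $h$ in the pooled fit. With $w_h=n_h-\lambda_h$ and $\psi$ the digamma function, define
$$\hat\ell_{j|A}=\frac{u_d}2\sum_hw_h\left\{\log\frac R{R_h}-\psi\Big(\frac{n-d}2\Big)+\psi\Big(\frac{n_h-d}2\Big)\right\},\qquad u_d=\min\left\{\frac14,\sqrt{\frac L{Hd}}\right\}.$$
Writing $A_i=A\cup\{j_1,\dots,j_i\}$, we let $B$ extend $A$ if
$$\sum_{i=1}^m\hat\ell_{j_i|A_{i-1}}>4mL. \tag{4}$$

**Theorem 2.** Assume (3), with arbitrary means and nonsingular covariances. There is a constant $C$, depending only on $\pi_0$, such that if
$$n_{\min}\ge8s+4\qquad\text{and}\qquad n\delta\ge C\big(L+\sqrt{sL}\big),$$
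then rule (4) satisfies $P(\hat S=S)\ge1-\varepsilon$.

**Remark 1.** Suppose that $\delta\asymp n^{-\xi}$, $s\asymp n^{\eta}$ with $\eta<1$, and $\log p\asymp n^\gamma$. Theorem 2 gives consistency when $\xi+\max\{\gamma,(\gamma+\eta)/2\}<1$. Theorem 5 shows that no procedure is uniformly consistent when the left side exceeds 1.

**Remark 2.** The usual likelihood ratio statistic has null mean of order $d$, so it must be centered if signals with $n\delta\ll s$ are to be seen. After centering, one must exclude alternatives that move the statistic downward. The weights $w_h$ achieve this (Lemma 2). They play the role of the degrees of freedom in the test of Bartlett (1937).

The same statistic improves the guarantee for ordinary stepwise selection. Start from $A=\emptyset$ and add any $j$ with $\hat\ell_{j|A}>4L$ until there is none. Then delete any $j$ with $\hat\ell_{j|A\setminus\{j\}}\le4L$ until there is none. This evaluates $O(p^2)$ statistics.

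**Corollary 3.** Assume (3) and detectability at level $\delta_0$, and use any $L\ge2p$. If $n_{\min}\ge4p+4$ and $n\delta_0\ge CL$, the stepwise procedure returns $S$ with probability at least $1-2e^{-L/2}$.

For $\delta_0\asymp n^{-\xi}$, the admissible dimension of the stepwise procedure therefore grows from $o(n^{1/2-\xi})$ to $o(n^{1-\xi})$, and Condition 1 is not needed.

### 2.3 Selection consistency without normality

Now let the $n$ observations be independent copies of $(X,Z)$, with $\pi_h=P(Z=h)$. Write $\zeta=(1,\Sigma^{-1/2}(X-EX))\in\mathbb R^{p+1}$. We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

**Condition 2.** For some $\kappa\ge1$, we have $\Sigma_h\succeq\Sigma/\kappa$ for all $h$, and
$$E\exp(\zeta^TU\zeta-\mathrm{tr}\,U)\le\exp(\kappa\|U\|_F^2)\quad\text{whenever }\|U\|\le1/\kappa. \tag{5}$$

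Inequality (5) is the Hanson–Wright property. It holds for every nonsingular affine image of a vector with independent, standardized, uniformly sub-Gaussian coordinates (Rudelson and Vershynin, 2013).

If $X$ is normal, Condition 2 holds for every $\Sigma$ and every response, with $\kappa$ depending only on $\pi_0$. Indeed, a linear combination of $X$ with unit variance has density at most $1/\pi_0$ within a slice, and hence variance at least $\pi_0^2/12$ there.

Split the sample into three parts of size $\lfloor n/3\rfloor$, numbered $0,1,2$. Given $A$ and $B$, let $t=|A|+m+1$ and $x=(1,X_A,X_B)\in\mathbb R^t$. Let $\hat F$ be the lower triangular Cholesky factor of the average of $xx^T$ over part 0. Put $\hat z=\hat F^{-1}x$, and let $\hat z_B$ be its last $m$ coordinates. For $k=1,2$, let $\hat N_h^{(k)}$ be the average of $\hat z_B\hat z^T$ over slice $h$ of part $k$, minus the same average over slice 1 of part $k$. We let $B$ extend $A$ if
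$$\hat q_{B|A}:=\sum_{h=2}^H\big\langle\hat N_h^{(1)},\hat N_h^{(2)}\big\rangle>C_1\frac{m(L+\sqrt{tL})}n. \tag{6}$$
An undefined statistic is set to zero. Multiplying independent estimates removes the bias of a squared norm, as in the covariance test of Li and Chen (2012). We take $k_n+1$ to be the largest integer $t$ with $tL+t^{3/2}\le c_1n$.

**Theorem 4.** Assume Condition 2. There are constants $c_1,C_1,C$, depending only on $\pi_0$ and $\kappa$, such that if
$$n\delta\ge C\big(L+\sqrt{sL}\big),$$
then rule (6) satisfies $P(\hat S=S)\ge1-\varepsilon$. Moreover, Condition 2 implies $\delta\le C/s$.

**Remark 3.** Theorem 4 applies to every index model with normal predictors, including (1). The predictors that enter the indices form a sufficient set. The set $S$ consists of those among them that affect the first two moments within slices in the sense of Definition 1.

Neither of Theorems 2 and 4 contains the other. Theorem 2 permits slices that are arbitrarily far apart, which Condition 2 excludes.

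### 2.4 Optimality of the sample size

**Theorem 5.** Let $s\ge2$ and $p\ge\max(2s,256)$. There is a constant $c$, depending only on $\pi_0$, such that the following hold for every estimator $\tilde S$.

(a) Fix the slice sizes and let $0<\delta_0\le c$. If
$$n\le c\left(s+\frac{\log p+\sqrt{s\log p}}{\delta_0}\right),$$
then $P(\tilde S=S)\le2/3$ in some model (3) that has at most $s$ relevant predictors and is detectable at level $\delta_0$. If $n\delta_0\le c(\log p+\sqrt{s\log p})$, the model can be chosen to satisfy Condition 1 with $\tau=6$ and to have $P(\tilde S=S)\le2p^{-1/4}$.

(b) Let $0<\delta_0\le1/(16s)$ and $n\delta_0\le c(\log p+\sqrt{s\log p})$. Then $P(\tilde S=S)\le2p^{-1/4}$ in some index model that has $X\sim N(0,I_p)$, at most three indices, two equally likely slices and $s$ relevant predictors, and is detectable at level $\delta_0$.

By Proposition 1(b), these bounds match Theorems 2 and 4 up to constants. In particular, assuming detectability does not lower the order of the minimax sample size.

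**Remark 4.** When $\delta\asymp1/s$, index models require of order $s\log p+s^{3/2}\sqrt{\log p}$ observations. For $s\gg\log p$ this exceeds the order $s\log p$ obtained by Neykov et al. (2016) for a single index.

**Remark 5.** Rules (4) and (6) involve an exhaustive search, and there is evidence that no polynomial-time rule attains (2) in general. Take two equal slices with distributions $N(0,I_p)$ and $N(0,I_p+\theta vv^T)$, where $0<\theta\le1$ and $v$ has $s$ nonzero entries $\pm s^{-1/2}$. Then $I(A)=\log(1+y/2)-\frac12\log(1+y)$ with $y=\theta|A\cap S|/s$, so $\delta\asymp\theta^2/s$. Under the planted clique conjecture, and over a range of sparsities, detecting this spike in polynomial time requires $\theta^2\gtrsim s^2/n$ up to logarithmic factors (Brennan and Bresler, 2019). This corresponds to $n\delta\gtrsim s$.

## 3 Conclusions

We have determined, up to constants, the sample size needed to select the relevant predictors of a sliced inverse model. Eigenvalue bounds and stepwise detectability can both be dropped. The same rate holds for general index models, whose slices are usually not normal.

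The number of slices is bounded here, the constants are not sharp, and we have not examined numerical performance. The main open question is computational. The example in Remark 5 is detectable only at a level of order $\delta/s$, so it leaves open whether a polynomial-time procedure attains (2) for models that are detectable at level $\delta$.

## A Proof of Theorems

Write $E_h$ for expectation within slice $h$. Note that $H\le1/\pi_0$ and $L\ge1$.

### A.1 Proof of Proposition 1

Assume without loss of generality that $EX=0$. Let $M_h$ be the second moment matrix of $(1,X)$ in slice $h$, and $M_{h,A}$ that of $(1,X_A)$. For disjoint sets $A$ and $B$, with $m=|B|$ and $T=A\cup B$, let $\Gamma_h$ and $\Lambda_h$ be the coefficients and residual covariance of $X_B$ on $(1,X_A)$ in slice $h$. Let $\Gamma$ and $\Lambda$ be their pooled versions. Block inversion gives
$$M_{h,T}^{-1}=\mathrm{diag}(M_{h,A}^{-1},0)+[-\Gamma_h,I_m]^T\Lambda_h^{-1}[-\Gamma_h,I_m]. \tag{7}$$
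The rows indexed by $B$ are therefore $\Lambda_h^{-1}[-\Gamma_h,I_m]$.

(a) Let $\Theta_h=M_h^{-1}-M_1^{-1}$, and let $\rho_j^2$ be the sum over $h$ of the squared norm of the row of $\Theta_h$ that corresponds to $X_j$. Taking $B=A^c$ in (7) shows that $A$ is sufficient exactly when $\rho_j=0$ for all $j\notin A$. Hence $S=\{j:\rho_j>0\}$.

Consider the nonnegative function
$$\mathcal K(\Gamma',\Lambda')=\sum_h\pi_h\Big[\mathrm{tr}(\Lambda'^{-1}\Lambda_h)-m-\log\det(\Lambda'^{-1}\Lambda_h)+\mathrm{tr}\big\{\Lambda'^{-1}(\Gamma_h-\Gamma')M_{h,A}(\Gamma_h-\Gamma')^T\big\}\Big].$$
By the usual least squares calculation it is minimized at $(\Gamma,\Lambda)$, with value
$$\log\det\Lambda-\sum_h\pi_h\log\det\Lambda_h=I(T)-I(A).$$
This value is zero if $(\Gamma_h,\Lambda_h)$ does not depend on $h$, as is the case for $A=S$. This proves (a).

(b) Add the elements of $S\setminus A$ one at a time, each with a gain of at least $\delta_0$, and use $I(A\cup S)=I(S)$.

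(c) Suppose that the eigenvalues of all $M_{h,T}$ lie in $[c,C]$, as they do under Condition 1. Then $\Gamma_h,\Gamma,\Lambda_h^{\pm1},\Lambda^{\pm1}$ have bounded operator norms. Evaluating $\mathcal K$ at $(\Gamma,\Lambda)$ gives
$$I(T)-I(A)\asymp\sum_h\big(\|\Gamma_h-\Gamma\|_F^2+\|\Lambda_h-\Lambda\|_F^2\big). \tag{8}$$
We may replace $(\Gamma,\Lambda)$ by $(\Gamma_1,\Lambda_1)$ in (8). The upper bound follows from minimality, and the lower bound from the triangle inequality.

On matrices with these norm bounds, the map $(\Gamma_h,\Lambda_h)\mapsto\Lambda_h^{-1}[-\Gamma_h,I_m]$ and its inverse are Lipschitz in Frobenius norm, with constants free of the dimension. Take $B=S\setminus A$. Since $T$ is sufficient, (7) applied to the pair $(T,T^c)$ shows that $\Theta_h$ equals $M_{h,T}^{-1}-M_{1,T}^{-1}$ padded with zeros. Therefore
$$I(S)-I(A)\asymp\sum_{j\in S\setminus A}\rho_j^2$$
for every $A$. This gives the lower bound in (c). The upper bound follows by taking $A=S\setminus\{j\}$ in Definition 2. $\square$

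### A.2 Proof of Theorem 2 and Corollary 3

The first lemma reduces selection to bounds for individual tests.

**Lemma 1.** Suppose that $k_n\ge2s$ and that the following hold.

(i) Each list of length $m$ extends $S$ with probability at most $e^{-mL}$.

(ii) For each $A\ne S$ with $|A|\le s$, the increasing list $S\setminus A$, of length $m$, fails to extend $A$ with probability at most $2e^{-2mL}$.

Then $P(\hat S=S)\ge1-\varepsilon$.

*Proof.* There are at most $p^m$ lists of length $m$. A set in (ii) has $m\ge1$ and $|A\setminus S|\le m$, so there are at most $s^m(p-s+1)^m\le p^{2m}$ such sets for each $m$. Outside an event of probability at most
$$\sum_{m\ge1}\big\{(\varepsilon/4)^m+2(\varepsilon/4)^{2m}\big\}\le\varepsilon,$$
the set $S$ is closed and no other set of size at most $s$ is closed. $\square$

We next analyze a single step. Let $\beta_h$ and $\sigma_h^2$ be the coefficients and residual variance of $X_j$ on $(1,X_A)$ in slice $h$, and let $\mathbf X_h$ be the $n_h\times d$ design matrix. Define
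$$\bar\sigma^2=\sum_h\pi_h\sigma_h^2,\qquad V=\log\bar\sigma^2-\sum_h\pi_h\log\sigma_h^2,\qquad\hat\mu=\frac1n\min_b\sum_h\|\mathbf X_h(\beta_h-b)\|^2,$$
and $\hat D_{j|A}=V+\log(1+\hat\mu/\bar\sigma^2)\ge0$. This depends on the data only through the columns $\mathbf x_A$.

**Lemma 2.** Assume (3) and $d\le n_{\min}/4$.

(a) If $(\beta_h,\sigma_h)$ does not depend on $h$, then $E(e^{\pm\hat\ell_{j|A}}\mid\mathbf x_A)\le e^{3L}$.

(b) In all cases, $E(e^{-\hat\ell_{j|A}}\mid\mathbf x_A)\le\exp\{3L-\pi_0u_dn\hat D_{j|A}/64\}$.

*Proof.* We condition on $\mathbf x_A$ and write $u=u_d$, $N=n-d$ and $\nu_h=n_h-d$. Let $\Pi$ be the hat matrix of the separate fits minus that of the pooled fit. It is an orthogonal projection of rank $(H-1)d$. Its diagonal entries in slice $h$ sum to $a_h=d-\lambda_h\ge0$. Thus
$$w_h=\nu_h+a_h,\qquad\sum_hw_h=N,\qquad\tfrac34n_h\le\nu_h\le w_h\le n_h.$$
We have $R=\sum_hR_h+Q$, where $Q=\|\Pi\mathbf x_j\|^2$. The variables $R_h\sim\sigma_h^2\chi^2_{\nu_h}$ and $Q$ are independent, because $Q$ depends only on the fitted values within slices. Put $\mathcal T=\sum_hw_h\log(R/R_h)$.

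(a) Under the null, $(R_1,\dots,R_H,Q)/R$ is Dirichlet with parameters $\nu_1/2,\dots,\nu_H/2,(H-1)d/2$. Hence
$$e^{\varphi(v)}:=E_0e^{-v\mathcal T/2}=\frac{\Gamma(N/2)}{\Gamma((1+v)N/2)}\prod_h\frac{\Gamma((\nu_h+vw_h)/2)}{\Gamma(\nu_h/2)},$$
and $\hat\ell_{j|A}=u\mathcal T/2+u\varphi'(0)$. For $|v|\le1/4$ we have $\nu_h+vw_h\ge w_h/2$. Using $1/y\le\psi'(y)\le1/y+1/y^2$,
$$\varphi''(v)\le\sum_h\left\{\frac{w_ha_h}{2(1+v)(\nu_h+vw_h)}+\frac{w_h^2}{(\nu_h+vw_h)^2}\right\}\le\frac43(H-1)d+4H\le6Hd.$$
Therefore $\varphi(\pm u)\mp u\varphi'(0)\le3Hdu^2\le3L$.

(b) It suffices to bound the ratio $r=e^{-\varphi(u)}Ee^{-u\mathcal T/2}$ by $\exp(-\pi_0un\hat D_{j|A}/64)$.

*An integral bound.* Choose an orthonormal basis of the range of $\Pi$ in which the coordinates of $\Pi\mathbf x_j$ are independent. The variance of each coordinate is a convex combination of the $\sigma_h^2$. Summed over coordinates, the weight given to $\sigma_h^2$ is $a_h$. Also $\|E\Pi\mathbf x_j\|^2=n\hat\mu$. The Gaussian Laplace transform and the concavity of the logarithm give, for $y>0$,
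$$Ee^{-yQ/2}\le g(y)\prod_h(1+y\sigma_h^2)^{-a_h/2},\qquad g(y)=\exp\left\{-\frac{yn\hat\mu}{2(1+y\sigma_{\max}^2)}\right\}.$$
Put $\alpha=uN/2$, $\alpha'=N/2$ and $\omega_h=w_h/N$. We use the identities
$$R^{-\alpha}=\frac1{2^\alpha\Gamma(\alpha)}\int_0^\infty y^{\alpha-1}e^{-yR/2}dy,\qquad E\big(R_h^be^{-yR_h/2}\big)=\frac{\Gamma(\nu_h/2+b)}{\Gamma(\nu_h/2)}\,\frac{(2\sigma_h^2)^b}{(1+y\sigma_h^2)^{\nu_h/2+b}},$$
with $b=uw_h/2$. Since $\nu_h+a_h=w_h$, they yield
$$r\le\int_0^\infty g(y)\prod_hf(y\sigma_h^2)^{\omega_h}\frac{dy}y,\qquad f(y)=\frac{y^\alpha(1+y)^{-\alpha-\alpha'}}{\mathrm B(\alpha,\alpha')}. \tag{9}$$
The measure $f(y)\,dy/y$ is a probability distribution, under which $y/(1+y)$ is $\mathrm{Beta}(\alpha,\alpha')$.

*Differences in coefficients.* Let $\sigma_g^2=\prod_h\sigma_h^{2\omega_h}\le\sigma_{\max}^2$. The function $v\mapsto\log f(e^v)$ is concave, so the product in (9) is at most $f(y\sigma_g^2)$. Substituting $y'=y\sigma_g^2$, and noting that $y/(1+y\sigma_{\max}^2)\ge y'/\{\sigma_{\max}^2(1+y')\}$, we obtain
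$$r\le E\exp\{-n\hat\mu\mathcal B/(2\sigma_{\max}^2)\},\qquad\mathcal B\sim\mathrm{Beta}(\alpha,\alpha').$$
If $\mathcal G\sim\mathrm{Gamma}(\alpha+\alpha')$ is independent of $\mathcal B$, then $\mathcal{BG}\sim\mathrm{Gamma}(\alpha)$. Jensen's inequality in $\mathcal G$ gives $Ee^{-v\mathcal B}\le\{1+v/(\alpha+\alpha')\}^{-\alpha}$ for $v\ge0$. Since $\alpha+\alpha'\le n$ and $\sigma_{\max}^2\le\bar\sigma^2/\pi_0$,
$$r\le\Big(1+\frac{\pi_0\hat\mu}{2\bar\sigma^2}\Big)^{-\alpha}\le\exp\Big\{-\frac{\alpha\pi_0}2\log\Big(1+\frac{\hat\mu}{\bar\sigma^2}\Big)\Big\}. \tag{10}$$

*Differences in variances.* Let $\eta=\log(\sigma_{\max}^2/\sigma_{\min}^2)$ and $\gamma=(\alpha+\alpha')/2$. Drop $g$ from (9). Every $\omega_h$ is at least $\pi_0/2$, so Hölder's inequality gives
$$r\le\left\{\int_0^\infty\sqrt{f(y\sigma_{\max}^2)f(y\sigma_{\min}^2)}\,\frac{dy}y\right\}^{\pi_0}=\left\{\frac{J(\cosh(\eta/2))}{J(1)}\right\}^{\pi_0},$$
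where $J(\theta)=\int_0^\infty y^{\alpha-1}(1+2\theta y+y^2)^{-\gamma}dy$.

Fix $\theta\ge1$ and let $\Phi(a)=\int_0^\infty y^{a-1}(1+2\theta y+y^2)^{-\gamma-1}dy$. This function is convex, and the substitution $y\mapsto1/y$ shows that it is symmetric about $\gamma+1$. As $N\ge6$, we have $\alpha+2\le\gamma+1$, and hence $\Phi(\alpha+2)\le\Phi(\alpha+1)$. Integration by parts now gives
$$\alpha J(\theta)=2\gamma\{\theta\Phi(\alpha+1)+\Phi(\alpha+2)\}\le4\gamma\theta\Phi(\alpha+1)=-2\theta J'(\theta).$$
Thus $J(\theta)/J(1)\le\theta^{-\alpha/2}$. We have $V\le\eta$, and $V\le\eta^2/8$ by Hoeffding's lemma. Since $\log\cosh v\ge\min(v^2,v)/3$ for $v\ge0$, it follows that $\log\cosh(\eta/2)\ge V/6$. Therefore
$$r\le\exp(-\alpha\pi_0V/12). \tag{11}$$

The geometric mean of (10) and (11) gives $r\le\exp(-\alpha\pi_0\hat D_{j|A}/24)$. Finally, $\alpha\ge3un/8$. $\square$

We now compare $\hat D$ with $D$ along a list. Fix $A$ and $B$, and let $t=|A|+m+1\le q:=\lfloor n_{\min}/4\rfloor$. For the rest of this subsection, $M_h$ and $\hat M_h$ are the population and sample second moment matrices of $(1,X_A,X_B)$ in slice $h$. Let $G_h=M_h^{-1/2}\hat M_hM_h^{-1/2}$ have eigenvalues $g_{h1},\dots,g_{ht}$, and put
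$$b_h=\sum_{k=1}^t\max\{0,-\log(32g_{hk})\}.$$

**Lemma 3.** $\displaystyle I(A\cup B)-I(A)\le64\sum_{i=1}^m\hat D_{j_i|A_{i-1}}+2\sum_hb_h.$

*Proof.* Let $\tilde M_h=M_h^{1/2}\min(32G_h,I_t)M_h^{1/2}$, where the minimum acts on eigenvalues. Then
$$\tilde M_h\preceq M_h,\qquad\tilde M_h\preceq32\hat M_h,\qquad\log\det M_h-\log\det\tilde M_h=b_h.$$
Let $M=\sum_h\pi_hM_h$ and $\tilde M=\sum_h\pi_h\tilde M_h$. Adding one positive semidefinite matrix to two ordered positive definite matrices cannot increase the difference of their log-determinants, as differentiation along the segment between them shows. Replacing one slice at a time, we obtain $\log\det M-\log\det\tilde M\le\sum_hb_h$.

For a positive definite matrix $M'$, let $v_i(M')$ be the minimum of $\|a\|^2_{M'}=a^TM'a$ over vectors $a$ whose coordinate for $X_{j_i}$ is 1 and whose later coordinates are 0. These successive Schur complements are monotone in $M'$, and their product over all $t$ coordinates is $\det M'$. With $e_{hi}=\log\{v_i(M_h)/v_i(\tilde M_h)\}\ge0$, it follows that
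$$\sum_ie_{hi}\le b_h,\qquad\sum_i\log\frac{v_i(M)}{v_i(\tilde M)}\le\sum_hb_h. \tag{12}$$

Fix $i$. Let $a_h$ and $\tilde a_h$ be the vectors attaining $\sigma_h^2=v_i(M_h)$ and $\tilde\sigma_h^2=v_i(\tilde M_h)$. Every admissible $a$ satisfies $\|a\|^2_{\tilde M_h}=\tilde\sigma_h^2+\|a-\tilde a_h\|^2_{\tilde M_h}$. Taking $a=a_h$ gives $\|a_h-\tilde a_h\|^2_{\tilde M_h}\le\sigma_h^2-\tilde\sigma_h^2$. Hence
$$\|a\|^2_{\tilde M_h}\le\tilde\sigma_h^2+2(\sigma_h^2-\tilde\sigma_h^2)+2\|a-a_h\|^2_{\tilde M_h}\le\sigma_h^2(1+e_{hi})+64\|a-a_h\|^2_{\hat M_h}.$$
Average over slices and minimize over $a$. This gives $v_i(\tilde M)\le\bar\sigma^2(1+\sum_he_{hi})+64\hat\mu$, so
$$\log\frac{v_i(\tilde M)}{\bar\sigma^2}\le\sum_he_{hi}+64\log\Big(1+\frac{\hat\mu}{\bar\sigma^2}\Big).$$
Since $D_{j_i|A_{i-1}}=V+\log\{v_i(M)/\bar\sigma^2\}$, summing over $i$ and using (12) proves the lemma. $\square$

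**Lemma 4.** Under (3), $Ee^{qb_h}\le4$.

*Proof.* First replace $G_h$ by $W/n_h$, where $W$ is a $t\times t$ standard Wishart matrix with $n_h$ degrees of freedom. Let $P_k$ be the product of the $k$ largest eigenvalues of $W^{-1}$, and let $\Xi$ be an independent $t\times k$ standard normal matrix. Projecting on the leading eigenvectors gives
$$\det(\Xi^TW^{-1}\Xi)\ge P_k\det(\Xi_0^T\Xi_0),$$
where $\Xi_0$ is a $k\times k$ standard normal matrix independent of $W$.

Given $\Xi$, the matrix $(\Xi^TW^{-1}\Xi)^{-1}$ is Wishart with $n_h-t+k$ degrees of freedom and scale $(\Xi^T\Xi)^{-1}$. The determinant of a $k\times k$ standard Wishart matrix with $\nu$ degrees of freedom is a product of independent $\chi^2_\nu,\dots,\chi^2_{\nu-k+1}$ variables (Muirhead, 1982, Section 3.2, for both facts). Consequently
$$EP_k^q\le\left\{\frac{E(\chi_t^2)^q}{E(\chi_1^2)^q}\,E(\chi^2_{n_h-t+1})^{-q}\right\}^k.$$
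The ratio equals $\prod_{l=0}^{q-1}(t+2l)/(1+2l)\le\binom{t+q-1}q\le4^q$. The negative moment is at most $(n_h-t-2q)^{-q}\le(4/n_h)^q$. Since $e^{b_h}=\max_{0\le k\le t}(n_h/32)^kP_k$, we get $Ee^{qb_h}\le\sum_{k\ge0}2^{-qk}\le2$.

It remains to restore the intercept. By rotation invariance, the eigenvalues of $n_hG_h$ are distributed as those of the Gram matrix of an $n_h\times t$ standard normal matrix whose first column has been rescaled to length $\sqrt{n_h}$. The original length is independent of the rescaled matrix, and it is at most $\sqrt{n_h}$ with probability at least $1/2$. On that event the rescaling decreases no singular value. The bound therefore at most doubles. $\square$

**Lemma 5.** Assume (3) and $|A|+m\le k_n$, and let $L\ge1$ be arbitrary.

(a) If $A\supset S$, then (4) holds with probability at most $e^{-mL}$.

(b) If $n\{I(A\cup B)-I(A)\}\ge Cm(L+\sqrt{tL})$, then (4) fails with probability at most $2e^{-2mL}$.

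*Proof.* Reveal the columns of $B$ in order, and abbreviate the quantities of step $i$ by $\hat\ell_i$ and $\hat D_i$. In case (a), Lemma 2(a) gives $E\exp(\sum_i\hat\ell_i)\le e^{3mL}$, and Markov's inequality applies.

For (b), let $\Delta=I(A\cup B)-I(A)$. Every step has $u_d\ge u_t$, and $\hat D_i$ is determined before column $j_i$ is revealed. By Lemma 2(b),
$$E\exp\Big\{\sum_i\big(-\hat\ell_i-3L+\pi_0u_tn\hat D_i/64\big)\Big\}\le1.$$
Thus, with probability at least $1-e^{-2mL}$,
$$\sum_i\hat\ell_i\ge\frac{\pi_0u_tn}{64}\sum_i\hat D_i-5mL.$$
The slices are independent and $q\ge\pi_0n/8$. By Lemma 4, for $C$ large enough,
$$P\Big(\sum_hb_h>\Delta/4\Big)\le4^He^{-q\Delta/4}\le e^{-2mL}.$$
Outside this event, Lemma 3 gives $\sum_i\hat D_i\ge\Delta/128$. The hypothesis implies $u_tn\Delta\ge CmL/(4\sqrt H)$, so (4) follows for $C$ large enough. $\square$

*Proof of Theorem 2.* We have $k_n\ge2s$. For a set $A$ in Lemma 1(ii) and $B=S\setminus A$, we have $t\le3s$ and $I(A\cup B)-I(A)\ge m\delta$. Lemma 5 therefore verifies both hypotheses of Lemma 1. $\square$

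*Proof of Corollary 3.* Here $k_n\ge p$. Apply Lemma 5 with $m=1$ and take a union bound. With probability at least $1-p2^{p-1}e^{-L}-2^{p+1}e^{-2L}\ge1-2e^{-L/2}$,
$$\max_{A\supset S}\max_{j\notin A}\hat\ell_{j|A}\le4L<\min_{A\not\supset S}\max_{j\in S\setminus A}\hat\ell_{j|A}.$$
On this event the additions stop only at a superset of $S$. From any such superset, the indices eligible for deletion are exactly those outside $S$. $\square$

### A.3 Proof of Theorem 4

Fix $A$ and $B$. Let $F$ be the lower triangular Cholesky factor of $Exx^T$, and put $z=F^{-1}x=(z_A,z_B)$, where the block $z_A$ includes the constant coordinate. The vector $z$ is the image of $\zeta$ under a matrix with orthonormal rows, so it satisfies (5). Let
$$\Delta_h=E_hzz^T-E_1zz^T,\qquad\rho^2=\sum_h\|\Delta_{h,B}\|_F^2,$$
where $\Delta_{h,A}$ and $\Delta_{h,B}$ denote the two blocks of rows of $\Delta_h$.

**Lemma 6.** Under Condition 2, $\|\Delta_h\|_F\le C$ and $I(A\cup B)-I(A)\le C\rho^2$. If $A=S$, then $\rho=0$.

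*Proof.* Put $Q_U=\langle U,zz^T-I_t\rangle$. Applying (5) to $\pm U/(\kappa\|U\|_F)$ shows that $Q_U$ has sub-exponential norm at most $C\|U\|_F$. The same holds within each slice, because conditional probabilities are at most $1/\pi_0$ times unconditional ones. Thus $|E_hQ_U|\le C\|U\|_F$ for all $U$, which gives the first claim.

We have $E_h\zeta\zeta^T\preceq I_{p+1}/\pi_0$, so the standardized slice means are bounded. Together with $\Sigma_h\succeq\Sigma/\kappa$, this places the eigenvalues of $E_hzz^T$ in $[c,C]$. The difference $I(A\cup B)-I(A)$ is unchanged by the triangular change of coordinates, so (8) applies with $\Gamma=0$ and $\Lambda=I_m$. The formulas for regression coefficients and Schur complements bound $\|\Gamma_h\|_F+\|\Lambda_h-I_m\|_F$ by $C\|E_hz_Bz^T-[0,I_m]\|_F$. This is at most $C\rho$, since $\sum_h\pi_hE_hzz^T=I_t$.

If $A=S$, every $(\Gamma_h,\Lambda_h)$ equals $(0,I_m)$, and hence $\rho=0$. $\square$

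**Lemma 7.** Let $\Xi$ be the centered average of at least $\pi_0n/12$ independent copies of $zz^T$, drawn from one slice or from the whole population. Let $y\ge1$ and $t+y\le cn$. Fix a $t\times t$ matrix $U$, and matrices $J,J'$ with $t$ columns, with $m,m'\le t$ rows respectively, and with operator norms at most 2. Each of the following holds with probability at least $1-4e^{-y}$:
$$|\langle U,\Xi\rangle|\le C\|U\|_F\sqrt{\frac yn},\qquad\|\Xi\|\le C\sqrt{\frac{t+y}n},\qquad\|J\Xi J'^T\|_F\le C\sqrt{\frac{mm'+y}n}.$$

*Proof.* For $\|U\|\le1/\kappa$ we claim that $E_h\exp(Q_U-E_hQ_U)\le\exp(C\|U\|_F^2)$. When $\|U\|_F$ is below a small constant, this follows from the sub-exponential bound in the proof of Lemma 6. Otherwise the left side is at most $\pi_0^{-1}\exp(\kappa\|U\|_F^2+C\|U\|_F)$, which also proves the claim. Chernoff's bound then gives, for all $U$ and $v>0$,
$$P\left(|\langle U,\Xi\rangle|>C\|U\|_F\sqrt{v/n}+C\|U\|v/n\right)\le2e^{-v}. \tag{13}$$
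The first inequality follows with $v=y$. The second follows by applying (13) to $U=aa^T$, with $a$ in a $1/4$-net of the unit sphere of size at most $9^t$.

For the third, put $\Psi=J\Xi J'^T$ and $r=\sqrt{(mm'+y)/n}$. Consider the symmetric convex body
$$\mathcal U=\{U\in\mathbb R^{m\times m'}:\|U\|_F\le1,\ \|U\|\le1/r\}.$$
It has a $1/2$-net, in its own norm, of size at most $5^{mm'}$. By (13) with $v=2mm'+y$, we have $\sup_{U\in\mathcal U}\langle U,\Psi\rangle\le Cr$ with probability at least $1-2e^{-y}$. The net argument for the second inequality gives $\|\Psi\|\le1$ with probability at least $1-2e^{-y}$. On both events, either $\|\Psi\|_F\le r$ or $\Psi/\|\Psi\|_F\in\mathcal U$. In either case $\|\Psi\|_F\le Cr$. $\square$

*Proof of Theorem 4.* Lemma 6 with $A=\emptyset$ and $B=S$ gives $s\delta\le I(S)\le C$, which is the last assertion. The hypothesis on $n\delta$ therefore makes $n$ a large multiple of $sL+s^{3/2}$, so that $k_n\ge2s$.

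Fix $A$ and $B$ with $|A|+m\le k_n$. Put
$$y=C_0mL,\qquad r_0=m(L+\sqrt{tL})/n.$$
The events discarded below have total probability at most $Cte^{-y}$. Since $t\le e^L$, we can choose $C_0\ge1$ so that this is at most $e^{-2mL}$. We then choose $c_1$ small enough that $t+y\le cn$. The definition of $k_n$ also gives $t^2/n^2\le r_0$.

*Part 0.* Let $\hat G$ be the average of $zz^T$ over part 0, and let $W=\hat F^{-1}F$. Then $\hat z=Wz$ and $W^TW=\hat G^{-1}$. By Lemma 7, $\|\hat G-I_t\|\le C\sqrt{(t+y)/n}\le1/2$. Thus the singular values of the lower triangular matrix $W$, and those of its diagonal block $W_{BB}$, lie in $[1/2,2]$.

The last $m$ rows of $W$ are $W_B=W_{BB}[-\hat\Gamma,I_m]$, where $\hat\Gamma=\hat G_{BA}\hat G_{AA}^{-1}$. We have
$$\|\hat\Gamma\Delta_{h,A}\|_F\le\|\hat G_{BA}\Delta_{h,A}\|_F+\|\hat G_{BA}\|\,\|\hat G_{AA}^{-1}-I_{t-m}\|\,\|\Delta_h\|_F.$$
Apply the third inequality of Lemma 7, with $m'=1$, to each of the at most $t$ left singular vectors of $\Delta_{h,A}$. Since $\|\Delta_h\|_F\le C$, the first term is at most $C\sqrt{(m+y)/n}$. The second is at most $C(t+y)/n$. Hence $\|\hat\Gamma\Delta_{h,A}\|_F^2\le Cr_0$.

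Define
$$N_h=W_B\Delta_hW^T=W_{BB}(\Delta_{h,B}-\hat\Gamma\Delta_{h,A})W^T,\qquad\nu^2=\sum_h\|N_h\|_F^2.$$
The preceding bounds give
$$c\rho^2-Cr_0\le\nu^2\le C\rho^2+Cr_0. \tag{14}$$

*Parts 1 and 2.* By a binomial tail bound, every slice has at least $\pi_0n/12$ observations in each of these parts, except with probability at most $2He^{-y}$. Condition on part 0 and on all slice labels. Then $\hat N_h^{(k)}=N_h+\mathcal E_h^{(k)}$, where
$$\mathcal E_h^{(k)}=W_B(\Xi_h^{(k)}-\Xi_1^{(k)})W^T$$
and the $\Xi_h^{(k)}$ are independent centered averages. Lemma 7 gives
$$|\langle N_h,\mathcal E_h^{(k)}\rangle|\le C\nu\sqrt{y/n},\qquad\|\mathcal E_h^{(1)}\|_F\le C\sqrt{(mt+y)/n}.$$
Conditioning also on part 1 and using Lemma 7 again,
$$|\langle\mathcal E_h^{(1)},\mathcal E_h^{(2)}\rangle|\le C\sqrt{(mt+y)y}/n\le Cr_0.$$
Therefore $|\hat q_{B|A}-\nu^2|\le\nu^2/2+Cr_0$. Combining this with (14), we find that with probability at least $1-e^{-2mL}$,
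$$c\rho^2-Cr_0\le\hat q_{B|A}\le C\rho^2+Cr_0.$$

Take $C_1$ to be the constant in this upper bound. For $A=S$ we have $\rho=0$, which verifies Lemma 1(i). For a set $A$ in Lemma 1(ii) and $B=S\setminus A$, Lemma 6 gives $\rho^2\ge cm\delta$, and $t\le3s$. The lower bound then exceeds $C_1r_0$ when the constant in the theorem is large enough. Lemma 1 completes the proof. $\square$

### A.4 Proof of Theorem 5

Put $k=s-1$ and $K=\{1,\dots,k\}$. Both parts use the following lemma.

**Lemma 8.** For $j>k$ and $\beta\in\{\pm k^{-1/2}\}^k$, let $P_{j,\beta}$ be a distribution of the data with relevant set $K\cup\{j\}$. Let $\mathcal L_{j,\beta}$ be its density with respect to a fixed distribution $P_0$. Suppose that
$$E_0(\mathcal L_{j,\beta}\mathcal L_{j,\beta'})\le\exp(2n\rho^2|\beta^T\beta'|) \tag{15}$$
and $n\rho^2\le c(\log p+\sqrt{s\log p})$, for a small absolute constant $c$. Then $P_{j,\beta}(\tilde S=S)\le2p^{-1/4}$ for some $(j,\beta)$.

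*Proof.* Let $\mathcal L_j$ be the average of $\mathcal L_{j,\beta}$ over $\beta$. For independent uniform $\beta$ and $\beta'$, the product $\beta^T\beta'$ is an average of $k$ independent signs. Hence
$$E_0\mathcal L_j^2\le\min\{e^{2n\rho^2},\,2e^{2n^2\rho^4/k}\}\le2\sqrt p.$$
The events $\{\tilde S=K\cup\{j\}\}$ are disjoint. By two applications of the Cauchy–Schwarz inequality, the average probability of success is at most
$$\frac1{p-k}\sum_{j>k}\Big\{2\sqrt p\,P_0(\tilde S=K\cup\{j\})\Big\}^{1/2}\le\Big(\frac{2\sqrt p}{p-k}\Big)^{1/2}\le2p^{-1/4}.\qquad\square$$

*Proof of Theorem 5(a).* Let $X_K\sim N(0,4I_k)$ in slice 1 and $X_K\sim N(0,I_k)$ in the other slices. Predictors not otherwise specified are independent standard normal.

We will use the following fact. Suppose that the residual variance of $X_i$ given $X_A$ is the same in slices $2,\dots,H$ and at least twice as large in slice 1. Then
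$$D_{i|A}\ge\log(1+\pi_1)-\pi_1\log2\ge c. \tag{16}$$

*The term involving $\delta_0$.* Let $\rho^2=16\delta_0/\pi_0\le1/4$. Under $P_{j,\beta}$, in slice 1 only, set
$$X_j=\rho\beta^TX_K/2+\sqrt{1-\rho^2}\,e,$$
where $e$ is independent standard normal. All covariance eigenvalues lie in $[1/2,6]$.

For $i\in K$ and any $A\not\ni i$, the residual variance is at least $4(1-\rho^2)\ge3$ in slice 1 and equals 1 elsewhere, so (16) applies. For $A\supset K$ with $j\notin A$, the pooled residual variance of $X_j$ exceeds the average within-slice residual variance, which is at most 1, by
$$\min_b\big\{\pi_1\|\rho\beta-2b\|^2+(1-\pi_1)\|b\|^2\big\}=\frac{\pi_1(1-\pi_1)\rho^2}{1+3\pi_1}\ge\frac{\pi_0\rho^2}8.$$
Thus $D_{j|A}\ge\log(1+2\delta_0)\ge\delta_0$. The relevant set is $K\cup\{j\}$, and the model is detectable at level $\delta_0$.

Let $P_0$ correspond to $\rho=0$. In slice 1 the vector $(X_K/2,X_j)$ has covariance $I_s+\Omega_\beta$, where
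$$\Omega_\beta=\rho\begin{pmatrix}0&\beta\\\beta^T&0\end{pmatrix}.$$
A Gaussian integral gives
$$E_0(\mathcal L_{j,\beta}\mathcal L_{j,\beta'})=\det(I_s-\Omega_\beta\Omega_{\beta'})^{-n_1/2}=(1-\rho^2\beta^T\beta')^{-n_1}.$$
This implies (15), and Lemma 8 proves the second assertion of (a).

*The term $s$.* Suppose that $n\le k/4$. Draw $b\sim N(0,k^{-1/4}I_k)$ and set $X_s=b^TX_K+\sigma_he$ in every slice. Under the first hypothesis all $\sigma_h^2$ equal 1. Under the second, $\sigma_1^2=2$ and the others equal 1.

With probability tending to 1 as $k\to\infty$, we have $\max_i|b_i|\le1/2$. On this event, for $i\in K$ and $A\not\ni i$, the residual variance is at least $(1/4+b_i^2)^{-1}\ge2$ in slice 1. In the other slices it has a common value at most 1. Under the second hypothesis, (16) also applies to $X_s$ when $A\supset K$ and $s\notin A$. Both models are therefore detectable at level $\delta_0$, with relevant sets $K$ and $K\cup\{s\}$ respectively.

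Integrate out $b$. Given the $n\times k$ matrix $\mathbf x_K$, the column $\mathbf x_s$ is centered normal. Its covariance is $k^{-1/4}\mathbf x_K\mathbf x_K^T$ plus the diagonal matrix of noise variances.

The smallest singular value of an $n\times k$ standard normal matrix is at least $\sqrt k-\sqrt n-v$ with probability at least $1-e^{-v^2/2}$ (Davidson and Szarek, 2001). Hence $\mathbf x_K\mathbf x_K^T\succeq(k/16)I_n$ with probability at least $1-e^{-k/32}$. On that event, the Kullback–Leibler divergence between the two conditional distributions is at most
$$\frac n4\big(16k^{-3/4}\big)^2\le16k^{-1/2}.$$
The total variation distance between the two mixtures thus tends to zero, and this remains true after conditioning on $\max_i|b_i|\le1/2$. For $s$ above an absolute constant, one of these models has $P(\tilde S=S)\le2/3$.

Finally, the first hypothesis of (a) implies either $n\delta_0\le2c(\log p+\sqrt{s\log p})$ or $n\le2cs$. In the first case we use the first construction and $2p^{-1/4}\le1/2$. In the second case $s\ge1/(2c)$, so the second construction applies when $c$ is small. $\square$

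*Proof of Theorem 5(b).* Let $X\sim N(0,I_p)$, $v=k^{-1/2}(1,\dots,1)^T$ and $\rho^2=32\delta_0\le1$. For each observation toss a fair coin. On heads, set $Y=\mathrm{sign}(v^TX_K)$. On tails, draw $Y\in\{-1,1\}$ with conditional mean
$$g_{j,\beta}(X)=\rho\,\mathrm{sign}(X_j)\,\mathrm{sign}(\beta^TX_K).$$
This is an index model with at most three indices. Its slices are the two equally likely values of $Y$.

The second moment matrices of $(1,X)$ in the two slices are $I_{p+1}\pm\Omega$, and both are bounded by $2I_{p+1}$. Let $c_0=E|X_1|$, so that $c_0^2\ge1/2$. With the constant coordinate indexed by 0, the only nonzero entries of $\Omega$, up to symmetry, are
$$\Omega_{K,0}=c_0v/2,\qquad\Omega_{K,j}=\rho c_0^2\beta/2.$$
For $i\notin A$, the pooled residual variance of $X_i$ given $X_A$ is 1. In each slice it is at most $1-\|\Omega_{i,\{0\}\cup A}\|^2/2$. Therefore $D_{i|A}\ge1/(16k)\ge\delta_0$ for $i\in K$, and $D_{j|A}\ge\rho^2/32=\delta_0$ for $A\supset K$. The relevant set is $K\cup\{j\}$, and the model is detectable at level $\delta_0$.

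Reveal the coins, which can only help the estimator, and let $P_0$ correspond to $\rho=0$. The likelihood ratio of one observation is 1 on heads and $1+Yg_{j,\beta}(X)$ on tails. By the arcsine formula for correlated normal signs, $|E(g_{j,\beta}g_{j,\beta'})|\le\rho^2|\beta^T\beta'|$. Hence
$$E_0(\mathcal L_{j,\beta}\mathcal L_{j,\beta'})=\big\{1+\tfrac12E(g_{j,\beta}g_{j,\beta'})\big\}^n$$
satisfies (15), and Lemma 8 applies. $\square$
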